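# Lower Subdifferential Integration without a Base Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachir, Daniilidis and Penot proved that an operator $T$ on a Banach space satisfies a cyclic inequality $(R(x_0))$ exactly when it is contained in the lower subdifferential of a l.s.c. quasiconvex function whose Fenchel–Moreau subdifferential at $x_0$ contains $T(x_0)$. Their function depends on $x_0$. We show that one function, given on the domain of $T$ by an explicit formula, serves all admissible base points at once when $T$ is monotone with convex domain, or maximal monotone of type (D). The result extends to nonmonotone operators with a sufficiently large monotone core, and it fails for general operators. We also answer the question raised by those authors. The operators satisfying $(R(x))$ throughout their domain lie strictly between the cyclically monotone and the monotone ones. However, those with convex domain, and those that are maximal monotone of type (D), are cyclically monotone.

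**Mathematics Subject Classifications (2020):** Primary: 47H05; Secondary: 26B25, 49J52.

**Key words:** lower subdifferential, quasiconvex function, cyclic monotonicity, integration.

## 1. Introduction

By a theorem of Rockafellar [16], an operator $T\colon X\to2^{X^*}$ is contained in the Fenchel–Moreau subdifferential $\partial f$ of a proper l.s.c. convex function exactly when it is cyclically monotone. Call a finite sequence $(x_i,x_i^*)_{i=0}^n$ in the graph of $T$ a *cycle*, and put $x_{n+1}=x_0$ and $a_i=x_i^*(x_{i+1}-x_i)$. With $a^+=\max\{a,0\}$, cyclic monotonicity says that every cycle satisfies
$$\sum_i a_i^+\le\sum_i(-a_i)^+.\tag{1}$$

Bachir, Daniilidis and Penot [2] found a counterpart of this theorem for the lower subdifferential of Plastria [14], which is defined at points where $f$ is finite by
$$\partial^<f(x)=\{x^*\in X^*: f(x)-f(y)\le[x^*(x-y)]^+\text{ for all }y\in X\}.$$
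They say that $T$ has property $(R(x_0))$, for $x_0\in\operatorname{dom}(T)$, if $a_0\le\sum_{i\ge1}(-a_i)^+$ for every cycle starting at $x_0$. Their main result [2, Theorem 6.4] states that this holds if, and only if, some l.s.c. quasiconvex function $H$ satisfies
$$T\subseteq\partial^<H\qquad\text{and}\qquad T(x_0)\subseteq\partial H(x_0).\tag{2}$$
The second inclusion carries the information, since constant functions satisfy the first.

The function constructed in [2] is tied to $x_0$. It need not satisfy the second inclusion at other points $x$ where $(R(x))$ holds. It may even fail to reproduce a convex function from which $T$ was obtained, as the last example of [2] shows. In particular, the theorem does not identify the operators that satisfy $(R(x))$ at all points of their domain, that is, those whose cycles all satisfy
$$\max_i a_i^+\le\sum_i(-a_i)^+.\tag{3}$$
Clearly (1) implies (3), and (3) implies monotonicity by [2, Proposition 6.2]. The paper [2] closes by asking which of these implications is strict. We know of no earlier answer.

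Later work on quasiconvex integration has concentrated on normal cones to sublevel sets [5, 6]. In that setting De Pascale and Pegon [7] proved that every cyclically quasimonotone operator on a separable Banach space has a l.s.c. quasiconvex potential. They also showed that this potential may be far from unique, even for a maximal operator. Normal cones record only the directions of the values of $T$, whereas (2) and (3) involve their sizes as well. For monotone maps on convex domains, cyclic monotonicity is known to follow from the vanishing of integrals around triangles (see [1]), but (3) gives no direct control of these integrals.

In this article we remove the dependence on the base point. In Section 2 we associate with $T$ a nonsymmetric distance $d_T$ and a monotone suboperator, its *core*, which equals $T$ when $T$ is monotone. In Section 3 we consider operators with convex domain. Under a continuity assumption, we characterize those for which some function $h$ satisfies
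$$h(x)-h(y)=d_T(x,y)-d_T(y,x)\qquad(x,y\in\operatorname{dom}(T)).\tag{4}$$

Section 4 contains the main result, Theorem 4.1. Under any of three assumptions on the core, (4) has a solution, which extends to a l.s.c. quasiconvex function satisfying (2) *simultaneously at every point $x_0$ where $(R(x_0))$ holds*. The assumptions cover all monotone operators with convex domain and all maximal monotone operators of type (D). In particular they cover all maximal monotone operators on reflexive spaces.

In Section 5 we answer the question of [2]. Both implications are strict in general, but (3) and (1) are equivalent under the assumptions of Theorem 4.1. Consequently, on any Banach space, the subdifferentials of proper l.s.c. convex functions are precisely the maximal monotone operators of type (D) that satisfy (3).

Throughout, $X$ is a real Banach space, and l.s.c. stands for lower semicontinuous. Operators have nonempty domains and are identified with their graphs. We regard $X$ as a subspace of $X^{**}$ and write $x^*(\xi)$ also for $\xi\in X^{**}$. The convex hull of $A$ is $\operatorname{co}A$, and a *triangle* is the convex hull of three points, possibly collinear.

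## 2. Potentials of a Multivalued Operator

Let $T$ be an operator and $D=\operatorname{dom}(T)$.

DEFINITION 2.1. A function $g\colon D\to\mathbb R$ is a *potential* of $T$ if
$$g(x)-g(y)\le[x^*(x-y)]^+\qquad\text{for all }(x,x^*)\in T,\ y\in D.\tag{5}$$
The set of potentials is denoted by $P(T)$. A function $h\colon D\to\mathbb R$ is a *principal potential* if $h-g\in P(T)$ for every $g\in P(T)$.

Potentials are l.s.c. on $D$. Taking $g=0$ shows that a principal potential is a potential. In the spirit of the chain constructions of [16] and [2], define for $x,y\in D$
$$d_T(x,y)=\inf\Big\{\sum_{i=0}^{n-1}[x_i^*(x_i-x_{i+1})]^+ : n\ge1,\ x_0=x,\ x_n=y,\ (x_i,x_i^*)\in T\Big\}.$$
This function is finite and nonnegative, vanishes on the diagonal, and satisfies the triangle inequality. Hence $d_T(\cdot,y)\in P(T)$. Summing (5) along chains, we obtain
$$d_T(x,y)=\max\{g(x)-g(y):g\in P(T)\}.\tag{6}$$

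PROPOSITION 2.2. *A function $h\colon D\to\mathbb R$ is a principal potential if, and only if, it satisfies* (4). *In particular, a principal potential is unique up to an additive constant.*

*Proof.* The function $h$ is principal exactly when $h(x)-h(y)+g(y)-g(x)\le d_T(x,y)$ for all $x,y\in D$ and $g\in P(T)$. By (6), this means that $h(x)-h(y)\le d_T(x,y)-d_T(y,x)$ for all $x,y$. Both sides are antisymmetric, so the last condition is equivalent to (4). □

Condition (4) is the weightability condition for quasi-metrics of Matthews [11]. To relate it to the integration problem, put
$$T_R=\{(x,x^*)\in T: x^*(y-x)\le d_T(y,x)\text{ for all }y\in D\}.$$
For $x\in D$, property $(R(x))$ says exactly that $T_R(x)=T(x)$.

PROPOSITION 2.3. *Every principal potential $h$ of $T$ extends to a l.s.c. quasiconvex function $H\colon X\to\mathbb R\cup\{+\infty\}$ such that $T\subseteq\partial^<H$ and $T\cap\partial H=T_R$.*

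*Proof.* Let $(x,x^*)\in T_R$, $y\in D$ and $a=x^*(y-x)$. By (4),
$$h(y)-h(x)=d_T(y,x)-d_T(x,y)\ge a^+-(-a)^+=a.$$
Let $H$ be the supremum of the continuous quasiconvex functions
$$y\mapsto h(x)-[x^*(x-y)]^+\quad((x,x^*)\in T),\qquad y\mapsto h(x)+x^*(y-x)\quad((x,x^*)\in T_R).$$
Each of them is at most $h$ on $D$ and equals $h(x)$ at $x$. Thus $H=h$ on $D$, and it follows that $T\subseteq\partial^<H$ and $T_R\subseteq\partial H$. Conversely, if $(x,x^*)\in T\cap\partial H$, then $x^*(y-x)\le h(y)-h(x)\le d_T(y,x)$ for all $y\in D$. □

The assumptions of our main theorem concern the following part of $T$, defined by cycles of length two.

DEFINITION 2.4. The *core* of $T$ is the set $M$ of pairs $(u,p)\in T$ such that
$$p(x-u)\le[x^*(x-u)]^+\qquad\text{for all }(x,x^*)\in T.\tag{7}$$

Clearly $T_R\subseteq M$, and $M=T$ when $T$ is monotone. The core is always monotone, by the argument of [2, Proposition 6.2]. Indeed, for $(u,p),(v,q)\in M$, the numbers $a=p(v-u)$ and $b=q(u-v)$ satisfy $a\le(-b)^+$ and $b\le(-a)^+$. If $a$ or $b$ is positive, the corresponding inequality gives $a+b\le0$, and otherwise this is obvious.

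## 3. Operators with a Convex Domain

In this section $S$ is an operator with convex domain $C$. We call $S$ *regular* if the restriction of each potential to each triangle in $C$ is continuous. This holds if $S$ has a locally bounded selection, since its potentials are then locally Lipschitz. We shall see that it also holds if $S$ is monotone.

An oriented segment $[x,y]\subseteq C$ is *descending* if every potential of $S$ is nonincreasing along it from $x$ to $y$.

LEMMA 3.1. *If $S$ is regular, every segment $[x,y]\subseteq C$ contains a point $m$ such that $[x,m]$ and $[y,m]$ are descending.*

*Proof.* Put $x_t=x+t(y-x)$. Let $A_+$ be the set of $t\in[0,1]$ such that $g(x_s)\ge g(x_t)$ for all $s\in[t,1]$ and all $g\in P(S)$. Define $A_-$ likewise, with $s\in[0,t]$. These sets are closed, and $1\in A_+$, $0\in A_-$.

Take $p\in S(x_t)$. By (5), $t\in A_+$ if $p(y-x)\ge0$, and $t\in A_-$ otherwise. The two sets therefore cover $[0,1]$, so they share a point $\tau$. Every potential attains its minimum over $[x,y]$ at $m=x_\tau$.

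Let $s<t\le\tau$ and $g\in P(S)$. If $t\in A_-$, then $g(x_t)\le g(x_s)$. If $t\in A_+$, then $g(x_t)\le g(m)\le g(x_s)$. Thus $[x,m]$ is descending, and so is $[y,m]$ by symmetry. □

A *circuit* is a closed polygon $z_0,\dots,z_N=z_0$ in $C$ together with a descending orientation $e_k$ of each side. We put $\varepsilon_k=1$ if $e_k=[z_{k-1},z_k]$, and $\varepsilon_k=-1$ if the opposite orientation is used.

Suppose that $S$ is regular, and that a real function $L$ on descending segments satisfies
$$\sum_k\varepsilon_kL(e_k)=0\qquad\text{for every circuit}.\tag{8}$$
Then there is $f\colon C\to\mathbb R$ with $f(x)-f(y)=L([x,y])$ on every descending segment. Indeed, any two points are joined by a polygonal path whose sides admit descending orientations, by Lemma 3.1. By (8), the signed sum of $L$ along such a path depends only on its endpoints.

The next two lemmas combine two potentials into a steeper function. They are inspired by the factorization of Lipschitz maps of rank at most one through trees [18, 8]; see also [19], where winding numbers are used for this purpose. Our potentials need not be Lipschitz, and we argue directly.

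LEMMA 3.2. *If $S$ is regular and $g_1,g_2\in P(S)$, then $(g_1,g_2)$ maps every triangle in $C$ onto a Lebesgue null subset of $\mathbb R^2$.*

*Proof.* Parametrize the triangle affinely by a nondegenerate triangle $\Delta\subset\mathbb R^2$, and let $f_1,f_2$ be the resulting continuous functions on $\Delta$. By (5), each $\xi\in\Delta$ admits $q\in\mathbb R^2$ such that
$$f_i(\xi)-f_i(\eta)\le[q\cdot(\xi-\eta)]^+\qquad(\eta\in\Delta,\ i=1,2).\tag{9}$$
Let $E_n$ be the set of those $\xi$ for which one can take $|q|\le n$. The sets $E_n$ are closed and cover $\Delta$. The restriction of $(f_1,f_2)$ to $E_n$ is Lipschitz, so it has a Lipschitz extension $F\colon\mathbb R^2\to\mathbb R^2$.

Almost every $\xi\in E_n$ is a density point of $E_n$ at which $F$ is differentiable. For such $\xi$, take $q$ as in (9) and a unit vector $v$ orthogonal to $q$. There are points $\xi+t_jv+o(t_j)$ in $E_n$ with $t_j\downarrow0$, so (9) gives $\nabla F_i(\xi)\cdot v\ge0$ for $i=1,2$. The same holds for $-v$. Hence $\det DF=0$ almost everywhere on $E_n$, and $F(E_n)$ is null by the area formula [9]. □

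LEMMA 3.3. *If $S$ is regular and $g_1,g_2\in P(S)$, there is $g\colon C\to\mathbb R$ such that, on every descending segment $[x,y]$,*
$$g(x)-g(y)=\sup\sum_j\max_{i=1,2}\big(g_i(y_j)-g_i(y_{j+1})\big).\tag{10}$$
*The supremum is over all ordered subdivisions $x=y_0,\dots,y_n=y$ of the segment.*

*Proof.* Denote the right side of (10) by $L([x,y])$. It suffices to verify (8).

Put $\sigma=g_1+g_2$. On a descending segment $e=[x,y]$, both $g_1$ and $g_2$ are continuous and nonincreasing. Hence $g_1=\varphi_e\circ\sigma$ on $e$, for a nondecreasing 1-Lipschitz function $\varphi_e$ on $I_e=[\sigma(y),\sigma(x)]$. The number $L(e)$ is the length, in the maximum norm, of the curve $s\mapsto(\varphi_e(s),s-\varphi_e(s))$. Thus
$$L(e)=\int_{I_e}\max\{\varphi_e'(s),1-\varphi_e'(s)\}\,ds.$$

Consider a circuit, and write $I_k,\varphi_k$ for $I_{e_k},\varphi_{e_k}$. The set $Q=\bigcup_k\operatorname{co}\{z_0,z_{k-1},z_k\}$ is star-shaped. The map $G=(\sigma,g_1)$ is continuous on $Q$, and $G(Q)$ is null by Lemma 3.2. The image of the circuit under $G$ is a loop contractible in $G(Q)$, so its winding number about any point outside $G(Q)$ is zero.

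This loop traverses the graph of $\varphi_k$ from right to left if $\varepsilon_k=1$, and from left to right otherwise. Suppose that $(s,v)\notin G(Q)$ and that $s$ is not an endpoint of any $I_k$. Counting the signed crossings of the vertical half-line above $(s,v)$ gives
$$\sum_{k:\ s\in I_k,\ \varphi_k(s)>v}\varepsilon_k=0.$$
By Fubini's theorem, for almost every $s$ this holds for almost every $v$. For such $s$, the left side is a step function of $v$ whose jumps must all vanish. Therefore
$$\sum_{k:\ s\in I_k,\ \varphi_k(s)=v}\varepsilon_k=0\qquad\text{for every }v\in\mathbb R.$$
Moreover, $\varphi_k'=\varphi_l'$ almost everywhere on the set where $\varphi_k=\varphi_l$. Grouping the indices according to the value of $\varphi_k(s)$, we obtain
$$\sum_{k:\ s\in I_k}\varepsilon_k\max\{\varphi_k'(s),1-\varphi_k'(s)\}=0$$
for almost every $s$. Integration yields (8). □

Let $\ell_S(x,y)$ be the supremum of $\sum_jd_S(y_j,y_{j+1})$ over all ordered subdivisions of $[x,y]$. Clearly $d_S\le\ell_S$.

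THEOREM 3.4. *A regular operator $S$ with convex domain $C$ has a principal potential if, and only if,*
$$\ell_S(x,y)\le[x^*(x-y)]^+\qquad\text{for all }(x,x^*)\in S,\ y\in C.\tag{11}$$

*Proof.* (a) Let $h$ be a principal potential. On a descending segment $[u,v]$ we have $d_S(v,u)=0$ by (6), and hence $d_S(u,v)=h(u)-h(v)$ by (4). Given $(x,x^*)\in S$ and $y\in C$, take $m$ as in Lemma 3.1. Adding $m$ to a subdivision of $[x,y]$ does not decrease the corresponding sum. Therefore
$$\ell_S(x,y)=h(x)-h(m)\le[x^*(x-m)]^+\le[x^*(x-y)]^+.$$

(b) Assume (11). We first make the following observation.

$(*)$ *If $f\colon C\to\mathbb R$ satisfies $0\le f(x)-f(y)\le\ell_S(x,y)$ on every descending segment $[x,y]$, then $f\in P(S)$.*

Indeed, for arbitrary $(x,x^*)\in S$ and $y\in C$, with $m$ as in Lemma 3.1,
$$f(x)-f(y)\le f(x)-f(m)\le[x^*(x-m)]^+\le[x^*(x-y)]^+.$$

By (6) and $(*)$, the function $g$ of Lemma 3.3 is a potential. On every descending segment it decreases at least as much as each of $g_1$ and $g_2$.

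Now consider a circuit. For each side $e_k=[x,y]$, formula (6) provides a potential that decreases along $e_k$ by the largest possible amount $d_S(e_k):=d_S(x,y)$. Applying Lemma 3.3 repeatedly, we get a single potential that does so on all sides. Its increments around the circuit add up to zero, so $\sum_k\varepsilon_kd_S(e_k)=0$.

Thus (8) holds for $L=d_S$, and there is $h\colon C\to\mathbb R$ with $h(x)-h(y)=d_S(x,y)$ on all descending segments. For every $g\in P(S)$, the function $h-g$ satisfies the hypothesis of $(*)$. Hence $h$ is principal. □

COROLLARY 3.5. *Every monotone operator $S$ with convex domain $C$ has a principal potential. Moreover, for $x,y\in C$ and any choice of $p_t\in S(x+t(y-x))$, $0\le t\le1$,*
$$d_S(x,y)\le\int_0^1[p_t(x-y)]^+\,dt.\tag{12}$$

*Proof.* Put $x_t=x+t(y-x)$. By monotonicity, $\alpha(t)=[p_t(x-y)]^+$ is nonincreasing on $[0,1]$. Chains along the segment give Riemann sums of $\alpha$, so $d_S(x_a,x_b)\le\int_a^b\alpha$ for $a\le b$. It follows that $\ell_S(x,y)\le\int_0^1\alpha\le\alpha(0)$. This proves (12) and (11).

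It remains to check regularity. Let $g\in P(S)$, let $\Delta\subseteq C$ be a triangle, and let $x\in\Delta$. We know that $g$ is l.s.c. For each vertex $v$ fix $v^*\in S(v)$. Monotonicity gives $y^*(v-y)\le v^*(v-y)$ for $(y,y^*)\in S$. Hence there is $c\ge0$ such that $y^*(w-y)\le c$ whenever $y,w\in\Delta$ and $y^*\in S(y)$.

For $0<t<1$, the set $x+t(\Delta-x)$ is a neighborhood of $x$ in $\Delta$. If $y=x+t(w-x)$ with $w\in\Delta$, then $y-x=\frac{t}{1-t}(w-y)$, so (5) gives $g(y)-g(x)\le ct/(1-t)$. Thus $g|_\Delta$ is also upper semicontinuous at $x$. □

## 4. Simultaneous Integration at All Base Points

For a maximal monotone operator $M$, let $\overline M$ be the set of $(\xi,p)\in X^{**}\times X^*$ such that $(p-y^*)(\xi-y)\ge0$ for all $(y,y^*)\in M$. Recall that $M$ is *of type* (D) if each $(\xi,p)\in\overline M$ is the limit of a bounded net $(x_\alpha,p_\alpha)$ in $M$, with $x_\alpha\to\xi$ weak$^*$ and $p_\alpha\to p$ in norm. All maximal monotone operators on reflexive spaces are of this type. So are the subdifferentials of proper l.s.c. convex functions on any Banach space [10, 13].

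THEOREM 4.1. *Let $T$ be an operator with domain $D$ and core $M$. Assume one of the following:*

(H1) *$D$ is convex and $\operatorname{dom}(M)=D$.*

(H2) *There is an open convex set $U$ such that $D\subseteq\operatorname{cl}U$, $U\subseteq\operatorname{cl}\operatorname{dom}(M)$, and $M$ is bounded near each point of $U$.*

(H3) *$M$ is maximal monotone of type* (D).

*Then $T$ has a principal potential, determined up to a constant by* (4). *It extends to a l.s.c. quasiconvex function $H\colon X\to\mathbb R\cup\{+\infty\}$ with $T\subseteq\partial^<H$ and $T\cap\partial H=T_R$. In particular, for every $x\in D$,*
$$T\text{ satisfies }(R(x))\iff T(x)\subseteq\partial H(x).$$

Under (H2) and (H3) we shall approximate $T$ by monotone operators with convex domains. The following lemma justifies the passage to the limit.

LEMMA 4.2. *For $0<r<1$, let $S_r$ be a monotone operator with convex domain, and let $j_r\colon D\to\operatorname{dom}(S_r)$ be a map. Suppose that $j_rx\to x$ as $r\to0$ for each $x\in D$, and that the following hold.*

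(a) *Each $g\in P(T)$ is the pointwise limit of functions $g_r\circ j_r$ with $g_r\in P(S_r)$.*

(b) *There is $\rho>0$ such that, for each $(x,x^*)\in T$ and each bounded set $B\subset X$, some $c\ge0$ satisfies*
$$p(j_rx-u)\le[x^*(j_rx-u)]^++r(c-\rho\|p\|)$$
*for all $r$ and all $(u,p)\in S_r$ with $u\in B$.*

*Then $T$ has a principal potential.*

*Proof.* Fix $(x,x^*)\in T$ and $y\in D$, and put $v_r=j_rx-j_ry$. For small $r$ the segments $[j_rx,j_ry]$ lie in one bounded set. If $0<t\le1$ and $p\in S_r(j_rx-tv_r)$, then (b) gives
$$p(v_r)\le[x^*(v_r)]^++\frac rt\,(c-\rho\|p\|).$$
The last term is nonpositive if $\|p\|\ge c/\rho$. Otherwise $p(v_r)\le c\|v_r\|/\rho$. In both cases
$$[p(v_r)]^+\le[x^*(v_r)]^++c\min\{r/t,\ \|v_r\|/\rho\}.$$
By (12) and dominated convergence, $\limsup_{r\to0}d_{S_r}(j_rx,j_ry)\le[x^*(x-y)]^+$. Applying this along a chain and using the triangle inequality, we see that the upper limit is at most $d_T(x,y)$. By (a) and (6), the lower limit is at least $d_T(x,y)$. Hence $d_{S_r}(j_rx,j_ry)\to d_T(x,y)$.

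Fix $z\in D$, and let $h_r$ be the principal potential of $S_r$ that vanishes at $j_rz$ (Corollary 3.5). By Proposition 2.2, the functions $h_r\circ j_r$ converge pointwise to a solution of (4). □

Under (H3), the approximation imitates the passage from a function $g$ to $u\mapsto\inf\{g(x):\|x-u\|\le r\}$, a case of the sublevel convolution studied in [12]. For $u\in X$ and $r>0$, let $F_r(u)$ be the set of $(w,p)\in X^{**}\times X^*$ with $\|w\|\le r$ and
$$\Phi_{y,y^*}(w,p):=(p-y^*)(u-y)+y^*(w)-r\|p\|\ge0\qquad\text{for all }(y,y^*)\in M.\tag{13}$$
We solve these inequalities by the minimax technique of Simons [17].

LEMMA 4.3. *Let $M$ be maximal monotone of type* (D).

(i) *If $(w,p)\in F_r(u)$, then $(u-w,p)\in\overline M$ and $p(w)=r\|p\|$.*

(ii) *If $r>\operatorname{dist}(u,\operatorname{co}\operatorname{dom}(M))$, then $F_r(u)\ne\emptyset$.*

*Proof.* (i) For $(y,y^*)\in M$, inequality (13) gives
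$$(p-y^*)(u-w-y)\ge r\|p\|-p(w)\ge0.$$
Thus $(u-w,p)\in\overline M$. The left side tends to zero along the net provided by type (D), so $p(w)=r\|p\|$.

(ii) Take finitely many pairs $(y_i,y_i^*)\in M$. The corresponding functions $\Phi_i$ are concave and continuous on the compact convex set $W=\{w:\|w\|\le r\}\times\operatorname{co}\{y_i^*\}$, where the ball carries the weak$^*$ topology. Given convex weights $\lambda_i$, put $p=\sum_i\lambda_iy_i^*$, and choose $w$ in the ball with $p(w)=r\|p\|$. Then
$$\sum_i\lambda_i\Phi_i(w,p)=\frac12\sum_{i,j}\lambda_i\lambda_j(y_i^*-y_j^*)(y_i-y_j)\ge0.$$
By the minimax theorem, some point of $W$ satisfies $\Phi_i\ge0$ for all $i$.

Hence each finite subsystem of (13), together with $\|w\|\le r$, has a nonempty solution set. This set is closed for the product of the weak$^*$ topologies. Choose one finite subsystem for which a convex combination $\bar y$ of the points $y_i$ satisfies $\|u-\bar y\|<r$. Averaging its inequalities bounds $(r-\|u-\bar y\|)\|p\|$ from above, so its solution set is compact. The finite intersection property gives the result. □

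*Proof of Theorem 4.1.* By Propositions 2.2 and 2.3, it suffices to show that a principal potential exists.

*Case* (H1). Let $(x,x^*)\in T$, $y\in D$ and $p_t\in M(x+t(y-x))$. By (7), $p_t(x-y)\le[x^*(x-y)]^+$ for $0<t\le1$. Hence $d_M(x,y)\le[x^*(x-y)]^+$ by (12). This gives $P(M)\subseteq P(T)$, and the reverse inclusion is clear. Corollary 3.5, applied to $M$, settles this case.

For the other two cases, extend each $g\in P(T)$ to $X^{**}$ by
$$\bar g(\xi)=\sup\{g(x)-[x^*(x-\xi)]^+:(x,x^*)\in T\}.$$
This function is weak$^*$ l.s.c., never takes the value $-\infty$, and equals $g$ on $D$. Consequently, if $(x_\alpha,p_\alpha)\in T$ and $x_\alpha\to\xi$ weak$^*$, then for every $\eta\in X^{**}$
$$\bar g(\xi)\le\liminf_\alpha g(x_\alpha)\le\bar g(\eta)+\liminf_\alpha[p_\alpha(x_\alpha-\eta)]^+.\tag{14}$$

*Case* (H2). Let $S$ consist of the pairs $(u,p)\in U\times X^*$ that are norm $\times$ weak$^*$ limits of bounded nets in $M$. By density, local boundedness and weak$^*$ compactness, $\operatorname{dom}(S)=U$. Passing to limits shows that $S$ is monotone and that its elements satisfy (7). By (14),
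$$\bar g(u)\le\bar g(z)+[p(u-z)]^+\qquad((u,p)\in S,\ z\in X).\tag{15}$$
Taking $z\in D$ shows that $\bar g$ is finite on $U$. Hence $\bar g|_U\in P(S)$.

Choose a closed ball in $U$, with center $u_0$ and radius $\rho>0$, on which $S$ is bounded by some $\kappa$. Put $S_r=S$ and $j_rx=(1-r)x+ru_0\in U$. For $(u,p)\in S$ and $v$ in the ball, monotonicity gives $p(v-u)\le\kappa\|v-u\|$. Taking the supremum over $v$ yields
$$p(u_0-u)+\rho\|p\|\le\kappa(\|u_0-u\|+\rho).$$
Multiply this by $r$ and add $1-r$ times (7). Since $(1-r)(x-u)=j_rx-u-r(u_0-u)$, we obtain
$$p(j_rx-u)+r\rho\|p\|\le[x^*(j_rx-u)]^++r\big((\|x^*\|+\kappa)\|u_0-u\|+\kappa\rho\big).$$
This gives condition (b) of Lemma 4.2.

For $u=j_rx$ and $p\in S(u)$ we have $p(u-x)=\frac r{1-r}\,p(u_0-u)\le r\kappa\|u_0-x\|$. The definition of $\bar g$ and (15) now give
$$-r\|x^*\|\,\|u_0-x\|\le\bar g(j_rx)-g(x)\le r\kappa\|u_0-x\|.$$
So condition (a) holds too, and Lemma 4.2 applies.

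*Case* (H3). Using the nets provided by type (D), we see that $\overline M$ is monotone and that its elements satisfy (7). By (14),
$$\bar g(\xi)\le\bar g(\eta)+[p(\xi-\eta)]^+\qquad((\xi,p)\in\overline M,\ \eta\in X^{**}).\tag{16}$$
In particular, $\bar g$ is finite on $\operatorname{dom}(\overline M)$.

Let $(w,p)\in F_r(u)$ and $(x,x^*)\in T$. Applying (7) to $(u-w,p)$ and using Lemma 4.3(i), we get
$$p(x-u)\le[x^*(x-u)]^++r(\|x^*\|-\|p\|).\tag{17}$$
For $u=x$ this shows that $\|p\|\le\|x^*\|$ on $F_r(x)$, for every $r>0$.

We claim that $\delta:=\operatorname{dist}(x,\operatorname{co}\operatorname{dom}(M))$ is zero. Suppose that $\delta>0$. Elements of $F_r(x)$ exist for $r>\delta$ and remain bounded as $r\downarrow\delta$. A weak$^*$ cluster point $(w,p)$ of them belongs to $F_\delta(x)$. By separation, there is $e^*\in X^*$ of norm one with $e^*(x-y)\ge\delta$ for all $y\in\operatorname{dom}(M)$. Then (13) shows that $(w,p+te^*)\in F_\delta(x)$ for all $t\ge0$. This contradicts the bound just obtained, and proves the claim.

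Thus $D$ is contained in each of the convex sets
$$U_r=\{u\in X:\operatorname{dist}(u,\operatorname{co}\operatorname{dom}(M))<r\}.$$
Fix $r$. For each $u\in U_r$ choose $(w_u,p_u)\in F_r(u)$, and put $\xi_u=u-w_u$. Define $S_r(u)=\{p_u\}$ on $U_r$, and $j_rx=x$. For $u,v\in U_r$ we have $p_u(w_u)=r\|p_u\|\ge p_u(w_v)$, and therefore
$$p_u(u-v)\ge p_u(\xi_u-\xi_v).$$
Together with the monotonicity of $\overline M$, this shows that $S_r$ is monotone. Together with (16), it shows that $g_r(u):=\bar g(\xi_u)$ is a potential of $S_r$. For $(x,x^*)\in T$, the definition of $\bar g$ and (16) give
$$g(x)-r\|x^*\|\le g_r(x)\le g(x)+[-p_x(w_x)]^+=g(x).$$
This proves condition (a) of Lemma 4.2, and (17) is condition (b). The proof is complete. □

*Remark.* By Rockafellar's theorem [15], if $T$ is maximal monotone and $U=\operatorname{int}\operatorname{co}\operatorname{dom}(T)$ is nonempty, then $U\subseteq\operatorname{dom}(T)\subseteq\operatorname{cl}U$ and $T$ is locally bounded on $U$. Such operators satisfy (H2), whether or not they are of type (D). Passing to a maximal extension also shows that every monotone operator is locally bounded on the interior of the convex hull of its domain.

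## 5. Operators Satisfying $(R(x))$ at Many Points

We first show that a bound on the largest positive increment of each cycle gives the same bound on the sum of the positive increments.

THEOREM 5.1. *Let $T$ satisfy* (H1), (H2) *or* (H3), *and let $K\ge1$. If every cycle satisfies $\max_ia_i^+\le K\sum_i(-a_i)^+$, then every cycle satisfies $\sum_ia_i^+\le K\sum_i(-a_i)^+$.*

*Proof.* Let $(x,x^*)\in T$ and $y\in\operatorname{dom}(T)$. Apply the hypothesis to the cycles that go from $x$ to $y$ and return along an arbitrary chain. This gives $[x^*(y-x)]^+\le Kd_T(y,x)$. Now (4) holds by Theorem 4.1, and summing it around a cycle gives the equality in
$$\sum_ia_i^+\le K\sum_id_T(x_{i+1},x_i)=K\sum_id_T(x_i,x_{i+1})\le K\sum_i(-a_i)^+.\qquad\square$$

COROLLARY 5.2. *Assume one of the following:*

(i) *$\operatorname{dom}(T)$ is convex.*

(ii) *$X$ is finite-dimensional and $\operatorname{cl}\operatorname{dom}(T)$ is convex.*

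(iii) *$T$ is maximal monotone, and either it is of type* (D) *or $\operatorname{co}\operatorname{dom}(T)$ has nonempty interior.*

*Then $(R(x))$ holds for all $x\in\operatorname{dom}(T)$ if, and only if, $T$ is cyclically monotone.*

*Consequently, an operator on a Banach space is the subdifferential of a proper l.s.c. convex function if, and only if, it is maximal monotone of type* (D) *and all its cycles satisfy* (3).

*Proof.* If $(R(x))$ holds throughout the domain, then $T=T_R=M$. Case (i) gives (H1). Case (iii) gives (H3) or, by the preceding remark, (H2).

In case (ii), translate the domain so that it contains $0$, replace $X$ by its linear span, and restrict the functionals. This does not change the increments $a_i$. Then (H2) holds with $U=\operatorname{int}\operatorname{co}\operatorname{dom}(T)$, again by the remark.

In all cases Theorem 5.1 with $K=1$ gives (1). The converse is immediate. The last assertion follows from Rockafellar's theorem and the fact that convex subdifferentials are maximal monotone of type (D) [16, 10]. □

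A dense set of base points is already enough to make the function in (2) convex, even if $T$ is not monotone.

COROLLARY 5.3. *Suppose that $T$ satisfies $(R(x))$ at all points of a dense subset $A$ of $X$. Assume that $X$ is finite-dimensional or that $T$ is bounded near each point of $X$. Then there is a continuous convex function $H\colon X\to\mathbb R$ satisfying* (2) *at every point $x_0$ where $(R(x_0))$ holds.*

*Proof.* We have $A\subseteq\operatorname{dom}(M)$, and $M$ is locally bounded on $X$. In finite dimensions this follows from the remark above, since $\operatorname{co}A=X$. Thus (H2) holds with $U=X$. Let $H$ be given by Theorem 4.1.

By (5), $H$ is bounded above on the points of $A$ near any given point of $X$. Being l.s.c., it is finite everywhere. Also $\operatorname{dom}(\partial H)\supseteq A$. A finite l.s.c. function whose Fenchel–Moreau subdifferential has dense domain is convex and continuous [2, Proposition 3.1]. □

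The principal potential also reproduces convex functions. The next statement applies in particular to the last example of [2], where the construction given there does not.

COROLLARY 5.4. *If $f$ is proper, l.s.c. and convex, and $\partial f\subseteq T\subseteq\partial^<f$, then the restriction of $f$ to $D=\operatorname{dom}(T)$ is a principal potential of $T$.*

*Proof.* Since $f|_D\in P(T)$, formula (6) gives $\partial f\subseteq T_R\subseteq M$. By maximality $M=\partial f$, so (H3) holds. Let $H$ be given by Theorem 4.1, and put
$$f_0(y)=\sup\{H(x)+x^*(y-x):(x,x^*)\in\partial f\}.$$
Then $f_0\le H$, with equality on $\operatorname{dom}(\partial f)$, and $\partial f\subseteq\partial f_0$. By the maximality and uniqueness assertions of [16], $f_0=f+c$ for some constant $c$.

Thus $H-f\ge c$ on $D$, with equality on $\operatorname{dom}(\partial f)$. This set is dense in $\operatorname{dom}(f)$ by [4], and hence in $D$. The function $(H-f)|_D$ is a potential, so it is l.s.c. It therefore equals $c$ on $D$. □

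We finish with four examples in the Euclidean plane. The first two show that both implications in the question of [2] are strict. We write $J$ for the rotation by $\pi/2$.

EXAMPLE 5.5. The operator $J$ is maximal monotone. For $x\ne0$, all increments of the cycle through $x,Jx,J^2x,J^3x$ equal $|x|^2$. Hence $(R(x))$ fails at every $x\ne0$.

EXAMPLE 5.6. Let $T$ be the restriction of $J$ to the arc $\{(\cos\theta,\sin\theta):0\le\theta\le\pi/2\}$. A cycle with angles $\theta_i$ has increments $a_i=\sin(\theta_{i+1}-\theta_i)$. The function $\psi(t)=\sin(\min\{t,\pi/2\})$ is nondecreasing and subadditive on $[0,\infty)$. Since $(\theta_1-\theta_0)^+\le\sum_{i\ge1}(\theta_i-\theta_{i+1})^+$, we get
$$a_0^+=\psi\big((\theta_1-\theta_0)^+\big)\le\sum_{i\ge1}\psi\big((\theta_i-\theta_{i+1})^+\big)=\sum_{i\ge1}(-a_i)^+.$$
So $(R(x))$ holds throughout the domain. However, the angles $0,\pi/4,\pi/2$ give $\sum_ia_i=\sqrt2-1>0$. Thus $T$ is not cyclically monotone, and no function satisfies (2) at all base points. In particular, convexity cannot be replaced by connectedness in (H1) or in Corollary 5.2(i).

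EXAMPLE 5.7. A convex domain with nonempty interior does not suffice in Theorem 4.1 without an assumption on the core. On $[0,1]^2$ define
$$T(s,0)=\{(1,0)\}\ \ (s<1),\qquad T(1,0)=\{(1,1)\},\qquad T(s,t)=\{(0,1/t)\}\ \ (t>0).$$
Put $g_1(s,0)=s$, $g_1(s,t)=1$ for $t>0$, and $g_2(s,t)=t$. Both functions satisfy (5). Moreover,
$$g_1(s,t)-g_1(0,0)\ge s,\qquad g_2(s,t)-g_2(1,0)\ge(s-1)+t.$$
By (6), $(R(x_0))$ holds at $x_0=(0,0)$ and at $x_0=(1,0)$. A function $H$ satisfying (2) at both points would have $H(1,0)-H(0,0)\ge1$ and $H(1,1)-H(1,0)\ge1$. But $(0,1)\in\partial^<H(1,1)$ gives $H(1,1)-H(0,0)\le1$, a contradiction.

EXAMPLE 5.8. Even for a maximal monotone operator, the base points may form any closed cone other than $\{0\}$. Let $E$ be a nonempty closed subset of the unit circle, and let $\mu(\theta)$ be $1$ plus the arc distance from $\theta$ to $E$. Put $T(x)=\mu(\arg x)\,x$ and $T(0)=0$.

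This map is Lipschitz. In the polar frame, its derivative has the quadratic form $\mu(a^2+b^2)+\mu'ab\ge0$ almost everywhere. Hence $T$ is maximal monotone. By (5), its potentials are locally Lipschitz and have zero angular derivative almost everywhere, so they are radial.

The function $h(x)=|x|^2/2$ is a potential. Applying (12) on a ray through $E$, together with (6), gives $d_T(x,y)=[h(x)-h(y)]^+$. Thus $h$ is principal, and $(R(x))$ holds exactly on the cone generated by $E$.

QUESTION. Can type (D) be omitted from (H3), or at least from the last assertion of Corollary 5.2? Our arguments do not decide this for operators on nonreflexive spaces whose domain has a convex hull with empty interior. In such spaces even the closure of the domain of a maximal monotone operator may be nonconvex [3].
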